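# One-Sided Constructed Instruments: Sharp Bounds for Linear Causal Models with One Error-Prone Variable under Total Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constructed instrumental variables correct for measurement error without external data, but they need a rank condition, and it has been unclear whether they use all the information in the model. We study an outcome regression that is linear in one error-prone variable. The error is unbiased and nondifferential in mean, and may be arbitrarily heteroscedastic. When the slope is positive, every bounded function of the data that is nondecreasing in the measurement and nonincreasing in the outcome gives a moment inequality. Our main theorem is a converse. If the measurement and the outcome are positively correlated and totally positive of order two given the error-free variables, these inequalities describe the identified set exactly. This gives sharp bounds on the average treatment effect without a rank condition, and valid bounds on mediated effects in linear mediation models. The bounds refine the classical forward and reverse regression bounds, and they reduce to a point when the true variable has heavier tails than both errors. We also show that, when the errors have regular positive densities and unrestricted variances, the optimal ordinary constructed instrument is efficient among all regular asymptotically linear estimators.

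## 1. Introduction

Error in a confounder can bias an estimate of the average treatment effect (ATE) in either direction. Error in an exposure can do the same to an estimate of the natural indirect effect (NIE). Many studies have no replicates, validation sample or external instrumental variable (IV) with which to correct this bias. For such studies, Miles, Valeri and Coull (2024), henceforth MVC, developed the constructed IVs of Lewbel (1997) into a method for causal inference. If the outcome regression is linear in the error-prone variable, then functions of the error-free variables are valid instruments for it.

Their motivating example is a birth cohort in Bangladesh. Maternal protein intake, measured by questionnaire, is a confounder of the effect of lead on birth length. It is also an exposure whose effect may be mediated by lead. The spread of dietary reporting errors plausibly depends on true intake, so it is attractive to restrict only conditional means.

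MVC leave two questions open. The first concerns their rank condition, which requires the mean of measured intake to be nonlinear in the other regressors. It fails for a binary treatment without covariates, and whenever the error-free variables enter the outcome model nonparametrically. What can be learned then? The second, which they raise explicitly, is whether the regression and error models together impose further restrictions on the data, and whether such restrictions improve efficiency.

We answer both questions, under the conditions given below, by allowing constructed instruments to depend on the measurement and the outcome. Such instruments are invalid. However, if they increase in the measurement and decrease in the outcome, the sign of their correlation with the residual is known. We call them *one-sided*. The resulting inequalities are easy to derive. The main work is to show that, under total positivity, there are no other restrictions: every regression satisfying them is generated by some latent variable with unbiased error.

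The classical bounds for this problem are the forward and reverse regression bounds of Gini (1921) and Frisch (1934), extended by Klepper and Leamer (1984). They use only second moments. Bollinger (1996) obtained sharp bounds for a misclassified binary regressor, and Schennach (2014) gave a general numerical method for moment models with latent variables. Point identification without side information usually rests on fully independent errors (Reiersøl, 1950; Schennach and Hu, 2013; Gassiat, Le Corff and Lehéricy, 2022) or on restrictions on their higher moments (Lewbel, 1997, 2012). The simplest one-sided instruments give the grouping estimator of Wald (1940), whose inconsistency was studied by Neyman and Scott (1951) and Pakes (1982). Nevo and Rosen (2012) derive bounds from instruments whose invalidity has an assumed sign. Miles, Schwartz and Tchetgen Tchetgen (2018) use the outcome as an instrument under the null hypothesis of no effect.

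Several related ideas come from other problems. D'Haultfœuille, Gaillac and Maurel (2025) obtain sharp slope bounds from the convex order when outcome and regressor are observed in different samples. Saeedi and Shourideh (2020) characterize monotone expected posterior means by majorization, a problem close to the binary-outcome case of ours. Our proof splits a distribution along one coordinate at a time, as in the bi-martingales of Aumann and Hart (1986).

This article makes four contributions. First, for one error-prone variable and totally positive data, we determine the identified set and hence sharp ATE bounds. Second, we show that a tail condition gives point identification without a rank condition or independent errors. Third, we show that under regularity conditions, and with the error variance unrestricted, the new restrictions give no first-order efficiency gain. Finally, we obtain bounds on the error variance and on mediated effects that do not require constant error variance.

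Section 2 treats the ATE, Section 3 the error variance, and Section 4 mediation. Section 5 gives an exact numerical example and Section 6 concludes. Section S1 considers several error-prone variables. Proofs are in Section S2.

## 2. Average treatment effect bounds with an error-prone confounder

### 2.1. Model and assumptions

Let $Y$ be the outcome, $Z$ the treatment, $C$ a vector of error-free covariates, and $V=(Z,C)$. Let $X$ be an unobserved scalar confounder and $W$ its measurement; these are $C_1$ and $C_1^*$ in MVC. We observe independent copies of $O=(W,Y,V)$, with $E(W^2+Y^2)<\infty$.

A candidate regression is a pair of functions $(a,b)$ of $V$, with $E\{a(V)^2\}<\infty$ and $b$ bounded. Define
$$
\varepsilon=W-X,\qquad e=Y-a(V)-b(V)X,\qquad \rho=a(V)+b(V)W-Y .
$$
The residual $\rho=b(V)\varepsilon-e$ is a function of the observed data. Daggers denote true values.

**Assumption 1.** $E(W\mid X,V,Y)=X$ and $E(Y\mid X,V,W)=a(V)+b(V)X$.

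In the Bangladesh example, reported intake is unbiased for true intake at every level of the other variables, and it does not help to predict mean birth length once true intake is known. The first equation is the mean restriction in Assumption 4 of MVC. The second combines their partially linear outcome model with the nondifferentiality condition in their Section S1. Our assumption is stronger than their Assumption 1, which also allows Berkson error. It leaves the law of $X$ and all higher conditional moments of the errors unrestricted.

We also consider the stronger model of classical test theory (Lord and Novick, 1968).

**Assumption 2.** There is a latent type $T$ such that $W$ and $Y$ are independent given $(T,V)$, $X=E(W\mid T,V)$, and $E(Y\mid T,V)=a(V)+b(V)X$.

Here each mother has her own distribution of reports, centered at her true intake. Iterated expectations show that Assumption 2 implies Assumption 1. We call $(a,b)$ *compatible* under either assumption if some joint law satisfies that assumption and gives $O$ its observed distribution.

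For the causal interpretation, suppose that $Y=Y(Z)$ and
$$
E\{Y(z)\mid X,C,Z\}=a(z,C)+b(z,C)X
$$
at the treatment levels of interest, with $a(z,C)$ integrable. Then
$$
E\{Y(z)\}=E\{a(z,C)+b(z,C)W\}. \tag{1}
$$
Every compatible pair has such potential outcomes, namely $Y(z)=a(z,C)+b(z,C)X+e$. The identified set for $\mathrm{ATE}(z',z'')=E\{Y(z')-Y(z'')\}$ is therefore a linear image of the set of compatible pairs. We do not impose overlap in the latent $X$. If overlap is assumed, our bounds remain valid but need not be sharp.

### 2.2. One-sided constructed instruments

A *one-sided instrument* is a bounded Borel function $k(w,y,v)$ that is nondecreasing in $w$ and nonincreasing in $y$. It may depend on $v$ in any way. Let $\mathcal K$ be the class of these functions.

**Lemma 1.** Under Assumption 1,
$$
\operatorname{Cov}(W,Y\mid V)=b(V)\operatorname{Var}(X\mid V), \tag{2}
$$
$$
E(W\rho\mid V)=b(V)E(\varepsilon^2\mid V),\qquad E(Y\rho\mid V)=-E(e^2\mid V). \tag{3}
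$$
If also $b(V)\ge0$ almost surely, then
$$
E\{k(W,Y,V)\,\rho\}\ge0\quad\text{for every }k\in\mathcal K. \tag{4}
$$

If $k$ depends only on $V$, then both $k$ and $-k$ belong to $\mathcal K$. Thus (4) contains the equation $E(\rho\mid V)=0$, on which the ordinary constructed IV estimators are based.

### 2.3. The identified set

The converse of Lemma 1 needs a condition on the observed distribution. For intervals, write $A_1<A_2$ if every point of $A_1$ is less than every point of $A_2$. Let $P_v$ be the law of $(W,Y)$ given $V=v$.

**Assumption 3.** For almost every $v$, $\operatorname{Cov}(W,Y\mid V=v)>0$ and $P_v$ is totally positive of order two ($\mathrm{TP}_2$). That is, for all intervals $A_1<A_2$ and $B_1<B_2$,
$$
P_v(A_1\times B_1)\,P_v(A_2\times B_2)\ \ge\ P_v(A_1\times B_2)\,P_v(A_2\times B_1).
$$

In the Bangladesh example, this says that within strata all odds ratios between ordered categories of reported intake and birth length are at least one. For a negative relationship, one replaces $W$ and $X$ by their negatives.

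Total positivity holds, for every distribution of $X$, if $W$ and $Y$ are independent given $(X,V)$ and each has a monotone likelihood ratio in $X$. This follows from the basic composition formula (Karlin, 1968). Examples include additive log-concave errors, multiplicative lognormal or gamma errors, and binary or Poisson outcomes with increasing mean.

**Theorem 1.** Under Assumption 3, the following are equivalent for any candidate $(a,b)$:

1. $(a,b)$ is compatible under Assumption 1;
2. $(a,b)$ is compatible under Assumption 2;
3. $(a,b)$ satisfies (4).

The inequalities are linear in $(a,b)$. Within any convex class of regressions the identified set is therefore convex, and the identified set for the ATE is an interval. Full conditional independence of the errors, in the sense of Assumption 2, adds no information.

The theorem can be read as a converse to the inequality of Harris (1960). That inequality says that a mixture of product measures, each giving $\rho$ mean zero, satisfies (4). Theorem 1 says that every totally positive law satisfying (4) is such a mixture.

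The bounds are explicit when the slope is constant and $a$ is unrestricted. Ordinary constructed IVs carry no information about the slope in this model. Put $\widetilde W=W-E(W\mid V)$ and $\widetilde Y=Y-E(Y\mid V)$, and define
$$
\underline b=\sup_{k\in\mathcal K:\,E(k\widetilde W)>0}\frac{E(k\widetilde Y)}{E(k\widetilde W)},
\qquad
\overline b=\inf_{k\in\mathcal K:\,E(k\widetilde W)<0}\frac{E(k\widetilde Y)}{E(k\widetilde W)} .
$$
Each ratio is an IV estimand. Let $\Delta_Y=E\{E(Y\mid z',C)-E(Y\mid z'',C)\}$, and define $\Delta_W$ in the same way.

**Corollary 1.** Suppose Assumptions 1 and 3 hold, with $b$ constant and $a$ unrestricted.

(a) The identified set for $b$ is $[\underline b,\overline b]$.

(b) If $P(Z=z\mid C)$ is bounded away from zero for $z\in\{z',z''\}$, the identified set for $\mathrm{ATE}(z',z'')$ is $\{\Delta_Y-b\Delta_W:\underline b\le b\le\overline b\}$.

(c) The slope bounds lie within the Gini–Frisch bounds:
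$$
\frac{E(\widetilde W\widetilde Y)}{E(\widetilde W^2)}\le\underline b\le\overline b\le\frac{E(\widetilde Y^2)}{E(\widetilde W\widetilde Y)} .
$$
The first inequality is strict unless $E(\widetilde Y\mid W,V)$ is a constant multiple of $\widetilde W$. The last is strict unless $E(\widetilde W\mid Y,V)$ is a constant multiple of $\widetilde Y$.

**Remark 1.** Total positivity cannot be dropped from Theorem 1. Let $V$ be constant and $(W,Y)$ uniform on $\{(-1,1),(1,-1),(2,2),(-2,-2)\}$. The covariance is positive. The pair $(a,b)=(0,1)$ satisfies (4), because $E(k\rho)=\{k(1,-1)-k(-1,1)\}/2$. However, $W$ is a function of $Y$, so Assumption 1 would force $X=W$ and then $E(Y\mid W)=W$, which is false.

Nondifferential error is often defined as independence of $W$ and $Y$ given $(X,V)$, with no latent type (Carroll et al., 2006). In the following setting, this version does not allow a test to exclude any further values.

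**Proposition 1.** Suppose that Assumption 3 holds, $V$ has finite support, each $P_v$ has a Lebesgue density, and $(a,b)$ satisfies (4). Then there is a sequence of laws that satisfy Assumption 1 with this $(a,b)$, make $W$ and $Y$ independent given $(X,V)$, and have observed laws converging to that of $O$ in total variation. The second moments of $W$ and $Y$ converge as well.

At any fixed sample size, a level-$\alpha$ test of $(a,b)$ in that smaller model therefore rejects with probability at most $\alpha$ under the observed law.

### 2.4. Point identification without the rank condition

The next result does not use total positivity. Write $\widetilde X=X-E(X\mid V)$ for the centered true confounder.

**Theorem 2.** Suppose that Assumption 1 holds at $(a^\dagger,b^\dagger)$ and $\operatorname{Cov}(W,Y\mid V)>0$ almost surely. Suppose that for each $v$ in a Borel set $B$ there is a convex function $\phi:\mathbb R\to[0,\infty)$ with
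$$
E\{\phi(\varepsilon)+\phi(e)\mid V=v\}<\infty,\qquad
E\{\phi(\delta\widetilde X)\mid V=v\}=\infty\quad\text{for all }\delta>0 .
$$
Then every pair compatible under Assumption 1 equals $(a^\dagger,b^\dagger)$ almost surely on $\{V\in B\}$. If the model has a constant slope and $P(V\in B)>0$, the whole regression is identified.

For example, take $\phi(u)=\exp(cu^2)$ with $c$ small. The condition then holds if both errors are sub-Gaussian and true intake is gamma or lognormal within strata. The errors may be heteroscedastic in an unknown way. The tail condition concerns only the true law, and competing explanations of the data are not required to satisfy it.

### 2.5. Efficiency of the constructed IV estimator

Now let $a(v)+b(v)x=\theta^TF(x,v)$, where $\theta\in\mathbb R^p$ and $F(x,v)=f_0(v)+xf_1(v)$ is known. Assume that $f_0(V)$ is square integrable and $f_1$ is bounded. With $\rho$ evaluated at $\theta^\dagger$, put
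$$
\bar F(V)=E\{F(W,V)\mid V\},\qquad \sigma^2(V)=E(\rho^2\mid V),\qquad
\mathcal I=E\{\sigma^{-2}(V)\bar F(V)\bar F(V)^T\}.
$$
The rank condition of MVC can be met by some instrument exactly when $\mathcal I$ is nonsingular.

We call an estimator of $c^T\theta$ *regular* if its centered limit distribution is unchanged under $n^{-1/2}$ perturbations along every path of laws of $(X,O)$ that is differentiable in quadratic mean and satisfies Assumption 2.

**Theorem 3.** Suppose that the true law satisfies Assumption 1 and the following conditions:

(a) $W$ and $Y$ are independent given $(X,V)$;

(b) the conditional density of $W$ is continuous and positive on a fixed open interval, and zero elsewhere;

(c) the conditional density of $Y$ is positive and continuously differentiable on $\mathbb R$, with Fisher information for location bounded in $(X,V)$;

(d) $\sigma^2(V)$ is bounded away from zero, and almost surely $b^\dagger(V)\ne0$ and the law of $X$ given $V$ has at least three support points.

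Then the influence function of every regular asymptotically linear estimator of $c^T\theta$ has the form
$$
s(V)\{Y-\theta^{\dagger T}F(W,V)\},\qquad\text{with } E\{s(V)\bar F(V)\}=c .
$$
No such estimator exists unless $c$ is in the range of $\mathcal I$. When it is, the asymptotic variance is at least $c^T\mathcal I^{+}c$, where $\mathcal I^+$ is the Moore–Penrose inverse.

For the main-effects model, $\mathcal I^{-1}$ is the variance attained in Theorem 2 of MVC. Their estimator, which they showed to be optimal among constructed IV estimators, is thus efficient in the full latent variable model. The model does impose restrictions beyond their moment equations, but under these conditions the restrictions do not lower the asymptotic variance. In particular, identification that comes only from Theorem 2 is irregular.

### 2.6. Estimating the bounds

Call $S\subset\mathbb R^2$ a *southeast set* if $(w,y)\in S$, $w'\ge w$ and $y'\le y$ imply $(w',y')\in S$. The dyadic grid of order $n$ cuts each axis into half-open intervals at the points $j2^{-n}$, $|j|\le n2^n$. A *staircase* is a southeast set that is a union of cells of some dyadic grid.

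Let $k_1,k_2,\ldots$ list the instruments $1_B(V)1_S(W,Y)$ and $-1_B(V)$, where $S$ is a staircase and $B$ is a half-open box with rational corners. The proof of Theorem 1 uses only these instruments. For the model of Section 2.5, write $\rho_\theta=\theta^TF(W,V)-Y$, let $\mathbb P_n$ denote the sample average, and define
$$
\widehat\Theta_n=\{\theta\in\Theta:\ \mathbb P_n(k_j\rho_\theta)\ge-\kappa_n\ \text{ for all } j\le J_n\}.
$$

**Proposition 2.** Suppose that Assumptions 1 and 3 hold and that $\Theta$ is compact and contains $\theta^\dagger$. Let $\Theta_I$ be the set of compatible values in $\Theta$. If $\kappa_n\downarrow0$, $J_n\to\infty$ and $J_n/(n\kappa_n^2)\to0$, then $P(\Theta_I\subset\widehat\Theta_n)\to1$, and the Hausdorff distance between $\widehat\Theta_n$ and $\Theta_I$ tends to zero in probability.

When $\Theta$ is a box, the estimated bounds on any linear contrast solve two linear programs.

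## 3. Measurement error variance

Under Assumption 3, equations (2) and (3) show that every latent law with regression $(a,b)$ has the same conditional error variance,
$$
E(\varepsilon^2\mid V)=\frac{E(W\rho\mid V)}{b(V)} . \tag{5}
$$
This is a conditional version of the variance formula of MVC. The image of the identified set under (5) is therefore the sharp set of error variance functions.

It also follows that any restriction on $E(\varepsilon^2\mid V)$ can be added to Theorem 1 without loss of sharpness. One keeps the pairs that satisfy (4) and for which (5) obeys the restriction. This covers the constant variance in Assumption 4 of MVC, which supplies additional equations of the type used by Lewbel (2012). It also covers sensitivity analyses that specify a range for the reliability ratio. The inequalities show which reliability ratios the data exclude.

## 4. Mediation analysis with an error-prone exposure

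Now let $X$ be the exposure and $Z$ the mediator, with $Z$ and $C$ square integrable. Consider the linear models
$$
E(Y\mid X,Z,C)=\theta_0+\theta_C^TC+\theta_XX+\theta_ZZ,\qquad
E(Z\mid X,C)=\beta_0+\beta_C^TC+\beta_XX .
$$
Under the causal assumptions in Section S5 of MVC, the natural direct and indirect effects of a unit increase in exposure are $\theta_X$ and $\beta_X\theta_Z$. Let $W^\circ$ be the residual from the linear projection of $W$ on $(1,C)$.

**Corollary 2.** Suppose that Assumption 1 holds with the linear outcome model and that $\operatorname{Cov}(W,Y\mid V)>0$ almost surely. Let $\beta_X$ be the coefficient of $X$ in the linear projection of $Z$ on $(1,C,X)$. Then
$$
(\theta_X,\ \beta_X\theta_Z)\in\left\{\left(\vartheta_X,\ \frac{\vartheta_X\vartheta_Z\,E(W^\circ Z)}{E\{W^\circ(Y-\vartheta_ZZ)\}}\right):\ \vartheta\text{ satisfies (4)},\ \vartheta_X>0,\ E\{W^\circ(Y-\vartheta_ZZ)\}>0\right\}.
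$$
Under Assumption 3, this is the identified set for $(\theta_X,\beta_X\theta_Z)$ when the mediator mean is unrestricted. If the tail condition of Theorem 2 holds with $P(V\in B)>0$, both quantities are point identified.

If the mediator mean is assumed linear, the set gives valid bounds on the natural effects. That extra assumption may shrink the identified set, so we do not claim sharpness under it. Constant error variance is not required in either case.

## 5. Numerical illustration

Let $Z$ be binary, with no other covariates, and let
$$
X=Z+X_0,\qquad W=X+\varepsilon,\qquad Y=0.3Z+X+e .
$$
Here $Z$, $X_0$, $\varepsilon$ and $e$ are independent, both errors are standard normal, and $X_0$ has law $0.95N(0,1)+0.05N(0,9)$. The analyst assumes only Assumption 1 with a constant slope. The rank condition fails, Assumption 3 holds, and a slope $b$ corresponds to an ATE of $1.3-b$.

With $\varphi_0$ the standard normal density, the instrument $1(\widetilde W>t)$ gives the lower bound
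$$
L(t)=\frac{0.5\,q_1(t)+0.9\,q_2(t)}{q_1(t)+q_2(t)},\qquad
q_1(t)=0.95\sqrt2\,\varphi_0(t/\sqrt2),\quad q_2(t)=0.05\sqrt{10}\,\varphi_0(t/\sqrt{10}).
$$
By symmetry, $-1(\widetilde Y>t)$ gives the upper bound $1/L(t)$. Since $L(t)\to0.9$, every compatible slope lies in $[0.9,10/9]$.

Every slope $b$ in this interval is compatible. In the mixture component with variance $s^2\in\{1,9\}$, take an independent normal latent variable and normal errors with variances $s^2/b$, $s^2+1-s^2/b$ and $s^2+1-bs^2$. These reproduce the law of $(\widetilde W,\widetilde Y)$ in that component.

**Table 1.** Population bounds. The true slope is 1 and the true ATE is 0.3.

| Method | Slope | ATE |
|---|---|---|
| Ordinary constructed IVs | unbounded | unbounded |
| Gini–Frisch bounds | $[0.583,\ 1.714]$ | $[-0.414,\ 0.717]$ |
| Two one-sided instruments, $t=4$ | $[0.797,\ 1.255]$ | $[0.045,\ 0.503]$ |
| Sharp bounds | $[0.900,\ 1.111]$ | $[0.189,\ 0.400]$ |

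Two one-sided instruments are enough to determine the sign of the effect, which the classical bounds leave open.

## 6. Discussion

For one error-prone variable and totally positive data, one-sided constructed instruments exhaust the linear model with unbiased, mean-nondifferential error. Under the conditions of Theorem 3, the ordinary constructed IVs carry all the information available for regular estimation. The remaining instruments determine what can be learned when the rank condition fails.

The results have limitations. They require linearity in the error-prone variable and do not cover systematically biased reports. The sharp endpoints may depend on the tails, as in Section 5, and we have proved consistency of the estimated bounds but no rate. Without total positivity, or with several error-prone variables having independent errors, the inequalities remain valid but we have not determined the sharp set. In applications, a moderate number of prespecified instruments gives finitely many linear moment inequalities, which can be reported alongside a constructed IV estimate.

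## S1. Several error-prone variables and arbitrary observed laws

Let $W$ and $X$ take values in $\mathbb R^d$, and let $\rho=a(V)+b(V)^TW-Y$. After changing the signs of coordinates, assume that every coordinate of $b(V)$ is nonnegative. One-sided instruments are now nondecreasing in each coordinate of $w$ and nonincreasing in $y$.

A random vector is *associated* if any two nondecreasing functions of it have nonnegative covariance whenever the covariance exists. Vectors with independent coordinates are associated (Esary, Proschan and Walkup, 1967).

**Theorem S1.** For any observed law with $E(\|W\|^2+Y^2)<\infty$, inequalities (4) hold if and only if there is a latent $T$ such that $X=E(W\mid T,V)$, $E(Y\mid T,V)=a(V)+b(V)^TX$, and $(W,-Y)$ is associated given $(T,V)$.

Thus the inequalities are valid for any number of conditionally independent errors, and they are sharp in this larger model without total positivity.

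## S2. Proofs

**Proof of Lemma 1.** Assumption 1 says that $E(\varepsilon\mid X,V,Y)=0$ and $E(e\mid X,V,W)=0$. The variable $X$ is square integrable, being a conditional expectation of $W$. Given $V$, the error $\varepsilon$ is orthogonal to $1$, $X$ and $Y$, and $e$ is orthogonal to $1$, $X$ and $W$. This gives (2), and it gives (3) because $\rho=b\varepsilon-e$.

For $k\in\mathcal K$, the same two conditional means give
$$
E(k\rho)=E\big[b\varepsilon\{k(X+\varepsilon,Y,V)-k(X,Y,V)\}\big]
+E\big[e\{k(W,Y-e,V)-k(W,Y,V)\}\big].
$$
Here we used that $Y-e$ is a function of $(X,V)$. If $b\ge0$, both integrands are nonnegative. ∎

The proof of Theorem 1 starts with finite tables. On a finite grid, call a set $S$ southeast if $(i,j)\in S$, $i'\ge i$ and $j'\le j$ imply $(i',j')\in S$. Unions and intersections of southeast sets are southeast. An array $p$ is $\mathrm{TP}_2$ if
$$
p_{ij}\,p_{i'j'}\ge p_{ij'}\,p_{i'j}\qquad(i<i',\ j<j'). \tag{S1}
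$$

**Lemma S1.** Fix a real array $(d_{ij})$ and put $\nu_p(S)=\sum_{(i,j)\in S}p_{ij}d_{ij}$. Let $\mathcal C$ be the set of $\mathrm{TP}_2$ probability arrays $p$ with $\sum p_{ij}d_{ij}=0$ and $\nu_p(S)\ge0$ for every southeast $S$. Then each $p\in\mathcal C$ is a finite mixture of product arrays $q$ with $\sum q_{ij}d_{ij}=0$.

*Proof.* We use induction on the size of the support of $p$. There is nothing to prove if $p$ is a product array, which includes the case of a point mass. Call a southeast set *proper* for $p$ if $0<p(S)<1$.

*Step 1: some proper set $S$ has $\nu_p(S)=0$.* We show that the conditional arrays $p(\cdot\mid S)$ and $p(\cdot\mid S^c)$ belong to $\mathcal C$. Both give $d$ mean zero. For any southeast $S'$,
$$
\nu_p(S'\cap S)\ge0,\qquad \nu_p(S'\cap S^c)=\nu_p(S'\cup S)-\nu_p(S)\ge0 .
$$
Now consider the four cells in (S1). If $(i,j')\in S$, all four lie in $S$. Otherwise, restriction to $S$ makes the right side of (S1) zero. Similarly, if $(i',j)\in S^c$, all four lie in $S^c$, and otherwise restriction to $S^c$ makes the right side zero. So both conditional arrays are $\mathrm{TP}_2$. They have smaller supports than $p$, and $p$ is a mixture of them. The induction hypothesis applies.

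*Step 2: $p$ is not a product, and $\nu_p(S)>0$ for every proper $S$.* We first find a nonzero array $h$, vanishing outside the support of $p$, with
$$
\sum h_{ij}=0,\qquad\sum h_{ij}d_{ij}=0 . \tag{S2}
$$

Suppose that the support involves at least three values of $i$. Then (S2) has a nonzero solution of the form $h_{ij}=u_ip_{ij}$, since it consists of two homogeneous equations in at least three unknowns. The array $p+th$ has entries $(1+tu_i)p_{ij}$, so it is $\mathrm{TP}_2$ whenever it is nonnegative. The case of at least three values of $j$ is the same.

Otherwise the support lies in a $2\times2$ table with indices $i_1<i_2$ and $j_1<j_2$. Its determinant is strictly positive, because $p$ is $\mathrm{TP}_2$ and not a product. Hence $(i_1,j_1)$ and $(i_2,j_2)$ lie in the support. If they were its only points, the proper sets $\{j\le j_1\}$ and $\{i\ge i_2\}$ would partition the support. Both would have positive $\nu_p$, contradicting $\sum p_{ij}d_{ij}=0$. So the support has at least three points, and (S2) again has a nonzero solution.

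Let $\mathcal T$ be the set of real $t$ for which:

- $p+th$ is positive on the support of $p$;
- $\nu_{p+th}(S)>0$ for every $S$ that is proper for $p$;
- in the $2\times2$ case, $p+th$ has positive determinant.

This set is open and contains zero. It is bounded, because $h$ has entries of both signs. For $t\in\mathcal T$ we have $p+th\in\mathcal C$, since (S2) gives $\nu_{p+th}(S)=0$ for the southeast sets that are not proper.

Let $(t_-,t_+)$ be the component of $\mathcal T$ containing zero. As $\mathcal C$ is closed, both arrays $p+t_\pm h$ lie in $\mathcal C$. Each violates one of the three conditions. Each therefore has a smaller support, or falls under Step 1, or is a $2\times2$ table with zero determinant and hence a product. In every case it has the required representation. Since $p$ is a convex combination of these two arrays, so does $p$. ∎

Let $\mathcal P_1$ be the Polish space of probability measures on $\mathbb R$ with finite first moment, under the Wasserstein-1 metric. The mean $m(\mu)$ is continuous on $\mathcal P_1$, and the sets $\{\mu:\int x^2\,d\mu\le K\}$ are compact.

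**Lemma S2.** Let $P$ be a $\mathrm{TP}_2$ law of $(W,Y)$ with finite second moments, and let $\rho=a+bW-Y$ for constants $a,b$. Suppose that $E\rho=0$ and $E(\rho1_S)\ge0$ for every staircase $S$. Then there is a probability measure $\Lambda$ on $\mathcal P_1^2$ such that
$$
P=\int\mu\otimes\lambda\,d\Lambda(\mu,\lambda),\qquad m(\lambda)=a+b\,m(\mu)\quad\Lambda\text{-almost surely}. \tag{S3}
$$

*Proof.* Let $A_i\times B_j$ be the cells of the dyadic grid of order $n$. Put $p_{ij}=P(A_i\times B_j)$ and $d_{ij}=E(\rho\mid A_i\times B_j)$, with $d_{ij}=0$ on null cells. By Lemma S1,
$$
p_{ij}=\sum_r\pi_r\alpha_{ri}\beta_{rj},\qquad\sum_{i,j}\alpha_{ri}\beta_{rj}d_{ij}=0\ \text{ for each }r,
$$
where $\pi$, $\alpha_r$ and $\beta_r$ are probability vectors and each $\pi_r>0$. Define
$$
\mu_r=\sum_i\alpha_{ri}P(W\in\cdot\mid W\in A_i),\qquad
\lambda_r=\sum_j\beta_{rj}P(Y\in\cdot\mid Y\in B_j),
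$$
and let $\Lambda_n=\sum_r\pi_r\delta_{(\mu_r,\lambda_r)}$.

The mixtures $\sum\pi_r\mu_r$ and $\sum\pi_r\lambda_r$ are exactly the marginals of $P$. Markov's inequality applied to second moments shows that $(\Lambda_n)$ is tight. Let $\Lambda$ be a subsequential limit.

Put $w_i=E(W\mid W\in A_i)$ and $y_j=E(Y\mid Y\in B_j)$. Let $W_n$ and $Y_n$ be the corresponding step functions of $W$ and $Y$. The gap $\gamma_r=a+b\,m(\mu_r)-m(\lambda_r)$ satisfies
$$
\gamma_r=\sum_{i,j}\alpha_{ri}\beta_{rj}(a+bw_i-y_j-d_{ij}).
$$
Two applications of Jensen's inequality, followed by martingale convergence, give
$$
\sum_r\pi_r\gamma_r^2\le\sum_{i,j}p_{ij}(a+bw_i-y_j-d_{ij})^2\le E\big[\{b(W_n-W)-(Y_n-Y)\}^2\big]\to0 . \tag{S4}
$$
The gap is continuous on $\mathcal P_1^2$, so it vanishes $\Lambda$-almost surely.

Finally, let $f$ and $g$ be bounded and continuous. Let $\mathcal A_n$ and $\mathcal B_n$ be the $\sigma$-fields generated by the intervals containing $W$ and $Y$, respectively. Then
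$$
\int\mu(f)\lambda(g)\,d\Lambda_n=E\big[E\{f(W)\mid\mathcal A_n\}\,E\{g(Y)\mid\mathcal B_n\}\big]\to E\{f(W)g(Y)\}.
$$
The integrand on the left is bounded and continuous on $\mathcal P_1^2$. Passing to the limit proves the first part of (S3). ∎

**Proof of Theorem 1.** Statement 2 implies statement 1, because Assumption 2 implies Assumption 1. Under statement 1, equation (2) and Assumption 3 force $b(V)>0$ almost surely. Lemma 1 then gives statement 3.

Suppose that statement 3 holds, and apply it to the instruments $k_j$ of Section 2.6. A finite signed measure that is nonnegative on all half-open rational boxes is nonnegative, and there are countably many staircases. Hence, for almost every $v$,
$$
E(\rho\mid V=v)=0,\qquad E(\rho1_S\mid V=v)\ge0\quad\text{for every staircase }S .
$$
For each such $v$, Lemma S2 gives a measure $\Lambda$ satisfying (S3) for $P_v$, $a(v)$ and $b(v)$.

The set of pairs $(v,\Lambda)$ satisfying (S3) is Borel. Indeed, it is defined by
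$$
\int\min\{1,|a(v)+b(v)m(\mu)-m(\lambda)|\}\,d\Lambda=0
$$
and by countably many equations $\int\mu(f)\lambda(g)\,d\Lambda=P_v(f\otimes g)$. The Jankov–von Neumann theorem states that a Borel subset of a product of Polish spaces has a universally measurable selection over its projection (Kechris, 1995, Theorem 18.1). After modification on a null set, we obtain a Borel selection $v\mapsto\Lambda_v$.

Draw $V$ from its observed law and $T=(\mu,\lambda)$ from $\Lambda_V$. Then draw $W$ from $\mu$ and $Y$ from $\lambda$ independently, and set $X=m(\mu)$. By (S3), this reproduces the law of $O$ and satisfies Assumption 2. ∎

**Proof of Corollary 1.** The equation $E(\rho\mid V)=0$ forces $a(V)=E(Y-bW\mid V)$. Thus $\rho=b\widetilde W-\widetilde Y$, and (4) reads $bE(k\widetilde W)\ge E(k\widetilde Y)$. Inequalities with $E(k\widetilde W)=0$ do not involve $b$, and they hold because they hold at $b^\dagger$. The others say that $\underline b\le b\le\overline b$. Theorem 1 gives (a), and (1) gives (b).

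Truncations of $\widetilde W$ and $-\widetilde Y$ belong to $\mathcal K$, and $E(\widetilde W\widetilde Y)>0$. Dominated convergence gives the inequalities in (c). If the first is an equality, then $E(W\rho)=E(\widetilde W\rho)=0$ at the compatible slope $\underline b>0$. By (3), the corresponding latent law has $\varepsilon=0$, so $E(\widetilde Y\mid W,V)=\underline b\,\widetilde W$. If the last is an equality, then in the same way $e=0$ at $\overline b$, so $E(\widetilde W\mid Y,V)=\widetilde Y/\overline b$. ∎

**Proof of Proposition 1.** Work in one stratum and use the notation of Lemma S2. Since $P$ has a Lebesgue density, it has a density $q$ with respect to the product of its marginals. The density of $P_n=\sum_r\pi_r\mu_r\otimes\lambda_r$ with respect to that product is the cell average of $q$. By martingale convergence, $P_n\to P$ in total variation.

Choose $|\delta_r|\le1/n$ so that the numbers $x_r=m(\mu_r)+\delta_r$ are distinct, and put $\gamma_r'=\gamma_r+b\delta_r$. By (S4), $s_n=\sum_r\pi_r(\delta_r^2+\gamma_r'^2)\to0$. Let $\eta_n=\min(1,s_n^{1/2}+1/n)$.

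In component $r$, add $\delta_r/\eta_n$ to $W$ with probability $\eta_n$. Independently, add $\gamma_r'/\eta_n$ to $Y$ with probability $\eta_n$. The component is still a product law, and its means are now $(x_r,a+bx_r)$. Set $X=x_r$. Since $X$ determines $r$, the variables $W$ and $Y$ are independent given $X$.

The modification changes $P_n$ by at most $2\eta_n$ in total variation, and its mean squared displacement is $s_n/\eta_n\to0$. As $P_n$ has the marginals of $P$, the second moments converge. ∎

**Proof of Theorem 2.** Let $(a,b)$ be compatible. By (2), $b$ and $b^\dagger$ are positive almost surely. By Lemma 1, $\rho=b\widetilde W-\widetilde Y$, and for almost every $v$,
$$
E\{h(W)(b\widetilde W-\widetilde Y)\mid V=v\}\ge0,\qquad E\{h(Y)(\widetilde Y-b\widetilde W)\mid V=v\}\ge0 \tag{S5}
$$
for all bounded nondecreasing $h$. A single null set suffices, since one can start from indicators with rational thresholds and take limits. Fix such a $v\in B$ at which Assumption 1 holds conditionally for the true law, and suppress the conditioning.

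Suppose that $b<b^\dagger$, and put $\kappa=1-b/b^\dagger>0$. Under the true law, $E\{h(W)\widetilde Y\}=b^\dagger E\{h(W)(\widetilde W-\varepsilon)\}$. The first inequality in (S5) becomes
$$
E\{h(W)(\varepsilon-\kappa\widetilde W)\}\ge0 .
$$
A Lipschitz convex function $\psi$ has a bounded nondecreasing right derivative $\psi'$, and
$$
\psi(\varepsilon)\ge\psi(\kappa\widetilde W)+\psi'(\kappa\widetilde W)(\varepsilon-\kappa\widetilde W).
$$
Taking expectations and applying Jensen's inequality gives $E\psi(\varepsilon)\ge E\psi(\kappa\widetilde W)\ge E\psi(\kappa\widetilde X)$. The function $\phi$ is an increasing limit of nonnegative Lipschitz convex functions. Hence $E\phi(\kappa\widetilde X)\le E\phi(\varepsilon)<\infty$, a contradiction.

Suppose that $b>b^\dagger$, and put $\kappa=1-b^\dagger/b>0$. Now $E\{h(Y)\widetilde W\}=E\{h(Y)(\widetilde Y-e)\}/b^\dagger$. The second inequality in (S5) becomes $E\{h(Y)(e-\kappa\widetilde Y)\}\ge0$. The same argument gives $E\phi(\kappa b^\dagger\widetilde X)\le E\phi(e)<\infty$, again a contradiction.

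Thus $b(v)=b^\dagger(v)$. Both conclusions follow from $a(V)=E(Y\mid V)-b(V)E(W\mid V)$. ∎

**Proof of Theorem 3.** Let $\varphi(O)$ be the influence function, which has mean zero and finite variance. Regularity and Le Cam's third lemma (van der Vaart, 1998, Chapters 6 and 25) give
$$
E(\varphi\ell)=c^T\dot\theta \tag{S6}
$$
along each admissible path with score $\ell(X,O)$ and parameter derivative $\dot\theta$. Write $f_W$ and $f_Y$ for the true conditional densities given $(X,V)$, and $\mathcal W$ for the interval in (b).

*Paths with $\theta$ fixed.* Bounded tilts of the law of $(X,V)$ leave $\theta$ unchanged. By (S6),
$$
E(\varphi\mid X,V)=0 . \tag{S7}
$$
Take $\chi\in C_c^\infty(\mathcal W)$ and $\zeta\in C_c^\infty(\mathbb R)$, and put $u=\chi''(W)/f_W$ and $r=\zeta''(Y)/f_Y$. Given $(X,V)$, these are bounded, $u$ is orthogonal to $1$ and $W$, and $r$ is orthogonal to $1$ and $Y$.

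Let $h(X,V)$ be bounded and vanish unless $\sup_w|u|$ and $\sup_y|r|$ are at most $K$. For small $t$, multiplying the true law by $1+thu$ or by $1+thr$ preserves conditional independence and both conditional means. Multiplying it by $1+thur$ preserves Assumption 2, because on $\{h\ne0\}$
$$
1+thur=\tfrac12(1+u/K)(1+tKhr)+\tfrac12(1-u/K)(1-tKhr).
$$
This exhibits a mixture of two product laws with unchanged means. The three paths have scores $hu$, $hr$ and $hur$. Varying $h$ and $K$ in (S6) gives
$$
E(\varphi u\mid X,V)=E(\varphi r\mid X,V)=E(\varphi ur\mid X,V)=0 . \tag{S8}
$$

*The form of $\varphi$.* Use countable dense families of test functions. By (d), for almost every $v$ there are three distinct values of $x$ at which $E(\varphi^2\mid x,v)<\infty$ and (S7)–(S8) hold for all $\chi$ and $\zeta$. Fix such a $v$. By (b) and (c), $\varphi(\cdot,\cdot,v)$ is locally integrable on $\mathcal W\times\mathbb R$.

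Let $\Phi(y)=\int\varphi(w,y,v)\chi''(w)\,dw$. The last equation in (S8) says that $\Phi''=0$ as a distribution, so $\Phi$ is affine. The first says that $\Phi$ has mean zero under $f_Y(\cdot\mid x,v)$. Thus $\Phi$ vanishes at the distinct points $a^\dagger+b^\dagger x$, and so $\Phi=0$. Hence $\partial_w^2\varphi=0$. Exchanging the roles of $W$ and $Y$ gives $\partial_y^2\varphi=0$. Therefore, almost everywhere,
$$
\varphi(w,y,v)=c_0+c_1w+c_2y+c_3wy .
$$
By (S7), the quadratic $c_0+c_1x+(c_2+c_3x)(a^\dagger+b^\dagger x)$ has three roots, so it is zero. Since $b^\dagger\ne0$, we get $c_3=0$ and $\varphi=c_2(y-a^\dagger-b^\dagger w)$. This proves that $\varphi=-s(V)\rho$ with $s(V)=-E(\varphi\rho\mid V)/\sigma^2(V)$. By (d), $s(V)$ is square integrable.

*Paths that move $\theta$.* For $q\in\mathbb R^p$, replace $Y$ by $Y+tq^TF(X,V)$. This path satisfies Assumption 2 with parameter $\theta^\dagger+tq$. By (c) and square integrability of $F(X,V)$, it is differentiable in quadratic mean, with score $\ell=-q^TF(X,V)\,\partial_y\log f_Y$.

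Integration by parts gives $E(-e\,\partial_y\log f_Y\mid X,V)=1$, and (a) gives $E(\varepsilon\ell\mid X,V)=0$. Since $\varphi=s(V)(e-b^\dagger\varepsilon)$, equation (S6) becomes $E\{s(V)\bar F(V)\}^Tq=c^Tq$. Thus $E(s\bar F)=c$.

Finally, the Cauchy–Schwarz inequality gives $(c^Tq)^2\le E(\varphi^2)\,q^T\mathcal Iq$ for every $q$. So $c$ is orthogonal to the kernel of $\mathcal I$. Taking $q=\mathcal I^+c$ gives the variance bound. ∎

**Proof of Proposition 2.** By the proof of Theorem 1, $\Theta_I=\{\theta\in\Theta:E(k_j\rho_\theta)\ge0\text{ for all }j\}$. Let
$$
D_n=\max_{j\le J_n}\ \sup_{\theta\in\Theta}\big|\mathbb P_n(k_j\rho_\theta)-E(k_j\rho_\theta)\big| .
$$
The residual is affine in $\theta$ with square-integrable coefficients, and $|k_j|\le1$. Hence $E(D_n^2)=O(J_n/n)$ and $P(D_n\le\kappa_n)\to1$. On that event,
$$
\Theta_I\subset\widehat\Theta_n\subset\{\theta\in\Theta:E(k_j\rho_\theta)\ge-2\kappa_n\text{ for all }j\le J_n\}.
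$$
Every limit point of a sequence drawn from the sets on the right lies in $\Theta_I$. Compactness of $\Theta$ completes the proof. ∎

**Proof of Corollary 2.** Consider any compatible latent law, and let $X^\circ$ be the residual from the linear projection of $X$ on $(1,C)$. The error $\varepsilon$ is orthogonal to $1$, $C$, $Z$ and $Y$. Therefore $W^\circ=X^\circ+\varepsilon$, and
$$
E(W^\circ Z)=\beta_XE(X^{\circ2}),\qquad E\{W^\circ(Y-\theta_ZZ)\}=\theta_XE(X^{\circ2}).
$$
By (2), $\theta_X>0$ and $E(X^{\circ2})\ge E\{\operatorname{Var}(X\mid V)\}>0$. Dividing the two equations expresses $\beta_X\theta_Z$ as the stated function of $\theta$, with a positive denominator. The inclusion follows from Lemma 1, sharpness from Theorem 1, and point identification from Theorem 2. ∎

**Proof of Theorem S1.** Suppose that the latent representation exists. Both $k$ and $\rho$ are nondecreasing in $(W,-Y)$, and $E(\rho\mid T,V)=0$. Association gives $E(k\rho\mid T,V)\ge0$, and hence (4).

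Conversely, suppose that (4) holds. Order the points $o=(w,-y)$ coordinatewise, and put $\nu_v^\pm=\rho^\pm P_v$, where $\rho^\pm$ are the positive and negative parts of $\rho$. For almost every $v$, these measures have equal mass, and $\nu_v^-(S)\le\nu_v^+(S)$ for every finite union $S$ of open upper orthants with rational corners. Increasing limits extend the inequality to open upper sets, and decreasing limits extend it to closed upper sets.

By Strassen's theorem, two finite measures of equal mass that are ordered on all closed upper sets have a coupling $\Gamma_v$ supported on $\{o^-\le o^+\}$ (Strassen, 1965; Kamae, Krengel and O'Brien, 1977, Theorem 1). Thus
$$
P_v=P_v|_{\{\rho=0\}}+\int\left\{\frac{\delta_{o^-}}{|\rho(o^-)|}+\frac{\delta_{o^+}}{\rho(o^+)}\right\}d\Gamma_v(o^-,o^+).
$$
After normalization, this writes $P_v$ as a mixture of point masses and two-point laws, each giving $\rho$ mean zero. Each is supported on a totally ordered set and is therefore associated. Choose $\Gamma_v$ measurably as in the proof of Theorem 1, let $T$ index the mixture component, and set $X=E(W\mid T,V)$. Then $E(\rho\mid T,V)=0$ is the required regression equation. ∎
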